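# No Step Size Schedule Accelerates Runge-Kutta Frank-Wolfe, Even in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Lee and Sun argued that Runge-Kutta discretizations of the Frank-Wolfe flow cannot beat the rate $1/k$. Their proof fixes the step sizes $c/(c+k)$ and one tableau, assumes that its weights do not cancel, and bounds the distance to the solution. We remove these restrictions and bound the objective error. For any $k$ steps of an explicit $q$-stage method, with step sizes and tableaux chosen arbitrarily in advance, there is a problem on a triangle with error $\Omega(LD^2/(q^{4/3}k))$. In dimension $\lceil q^{1/3}\rceil+1$ the bound becomes $\Omega(LD^2/(qk))$, which vanilla Frank-Wolfe attains with the same number of oracle calls. The classical lower bounds need dimension proportional to $qk$. Our argument also covers predetermined multistep methods with unlimited memory: after $N$ calls their worst-case error is $\Omega(LD^2N^{-4/3})$ in the plane and $\Omega(LD^2/N)$ in dimension $\lceil N^{1/3}\rceil+1$.

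## 1 Introduction

The Frank-Wolfe algorithm (FW) goes back to Frank and Wolfe (1956), and is widely used in machine learning when projections are expensive (Jaggi, 2013). It addresses the problem

$$\underset{x\in\mathcal D}{\text{minimize}}\quad f(x).\tag{1}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, $\mathcal D$ is compact and convex with diameter at most $D$, and $f^*$ is the optimal value. The iteration is

$$s^{(k)}\in\operatorname*{argmin}_{s\in\mathcal D}\nabla f(x^{(k)})^Ts,\qquad x^{(k+1)}=x^{(k)}+\gamma^{(k)}(s^{(k)}-x^{(k)}).\tag{FW}$$

Computing $s^{(k)}$ is one call to the *linear minimization oracle* (LMO). With $\gamma^{(k)}=2/(k+2)$, the error after $k\ge1$ calls is at most $2LD^2/(k+2)$ (Jaggi, 2013, Theorem 1).

**Discretizing the flow.** (FW) is Euler's method for the flow $\dot x=\gamma(t)(s-x)$ (Jacimovic and Geary, 1999). When $\gamma(t)=c/(c+t)$, this flow converges like $t^{-c}$. Chen, Lee and Sun (2021) asked whether Runge-Kutta (RK) methods inherit that speed, and answered negatively; see also Chen and Sun (2023). On a scalar Huber problem they proved $\sup_{k'>k}|x^{(k')}|=\Omega(1/k)$. They assume this particular $\gamma$, a fixed tableau, a feasibility condition, and weights that cannot be split into two groups of equal sum.

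Their result leaves open whether a different schedule, or a tableau that changes over time, could do better. It also gives no lower bound of order $LD^2/k$ on the objective. No scalar problem can (Proposition 3.1).

**Lower bounds in high dimension.** Jaggi (2013) and Lan (2013) proved that $N$ oracle calls leave an error $\Omega(LD^2/N)$. Pokutta (2026b) obtained this order for randomized methods over smooth sets. These bounds cover adaptive methods, but their dimension grows linearly with $N$. Some growth is unavoidable, because in fixed dimension the ellipsoid method needs a number of calls that is only polylogarithmic in the inverse accuracy (Grötschel et al., 1988).

**Lower bounds in low dimension.** Here the known results concern particular step rules for (FW). Canon and Cullum (1968) treat line search, and Halbey et al. (2026a,b) treat line search and short steps on curved sets. Harks (2026) bounds the distance to the solution on a planar quadratic for a broad family of open-loop schedules.

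Meanwhile, there are reasons to expect the schedule to matter. Open-loop steps beat $1/k$ on many fixed problems (Bach, 2020; Wirth et al., 2023; Pokutta, 2026a). For gradient descent, irregular step sizes alone improve the worst-case exponent (Altschuler and Parrilo, 2023).

**Predetermined multistep methods.** We study all explicit linear discretizations of the flow whose coefficients are fixed before the run. They are the Frank-Wolfe counterpart of the oblivious methods of Arjevani and Shamir (2016).

- (Negative result.) No choice of step sizes and $q$-stage tableaux beats the order $LD^2/k$, already on a triangle. Two is the smallest dimension in which this is true.
- (Tightness.) In dimension $\lceil q^{1/3}\rceil+1$, the best $q$-stage method matches $q$ Euler steps up to a universal constant.
- (Unlimited memory.) Methods that combine all past oracle answers have worst-case error $\Omega(LD^2N^{-4/3})$ in the plane, and $\Omega(LD^2/N)$ in dimension $\lceil N^{1/3}\rceil+1$.
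- (Robustness.) The hard problems use ties in the LMO. For methods that do not repeat a query by design, one more coordinate removes all ties.

Our hard problem combines two examples of Chen, Lee and Sun, their triangle and their Huber function. Adversarial tie-breaking was used by Daskalakis and Pan (2014) to slow down fictitious play. The combinatorial step uses the longest-path argument of Roy (1967) and Gallai (1968).

## 2 Multistep methods with arbitrary coefficients

### 2.1 The general family

A *predetermined method with $N$ calls* is given by a strictly lower triangular matrix $a\in\mathbb R^{N\times N}$ and a vector $w\in\mathbb R^N$. Starting from $x^{(0)}\in\mathcal D$, it computes

$$z_t=x^{(0)}+\sum_{j<t}a_{tj}(s_j-x^{(0)}),\qquad s_t\in\operatorname*{argmin}_{s\in\mathcal D}\nabla f(z_t)^Ts,\qquad t=1,\dots,N,\tag{2}$$

and returns

$$\hat x=x^{(0)}+\sum_{t=1}^Nw_t(s_t-x^{(0)}).$$

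The coefficients may have either sign. They may depend on $N,n,L,D$, but not on the oracle's answers. Neither $z_t$ nor $\hat x$ has to be feasible. An *execution* is any sequence satisfying (2).

The method has *window $q$* if, for every $t$ with $w_t>0$, there is a number $\alpha_t$ such that

$$a_{tj}=\alpha_tw_j\qquad\text{for all } j\le t-q\text{ with }w_j>0.\tag{3}$$

Roughly, recent answers may enter a query in any way, while older ones enter through a single running average. Every method has window $N$.

### 2.2 Runge-Kutta methods

Step $l=0,\dots,k-1$ of an explicit $q$-stage method is

$$\bar x_{l,i}=x^{(l)}+\sum_{j<i}A^{(l)}_{ij}\xi_{l,j},\qquad \xi_{l,i}=\gamma_{l,i}(s_{l,i}-\bar x_{l,i}),\qquad x^{(l+1)}=x^{(l)}+\sum_{i=1}^q\beta^{(l)}_i\xi_{l,i},\tag{4}$$

where $s_{l,i}$ is the LMO answer at $\bar x_{l,i}$. We allow arbitrary real $A^{(l)}$, $\beta^{(l)}$ and $\gamma_{l,i}$. Chen, Lee and Sun take $A,\beta$ constant and $\gamma_{l,i}=c/(c+l+\omega_i)$.

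**Proposition 2.1.** *The iteration (4), with output $x^{(k)}$, is a predetermined method with $N=qk$ calls and window $q$.*

*Proof.* Eliminating $\xi_{l,1},\dots,\xi_{l,q}$ in turn gives affine combinations

$$\bar x_{l,i}=r_{l,i}\,x^{(l)}+\sum_{j<i}p_{l,ij}\,s_{l,j},\qquad x^{(l+1)}=r_l\,x^{(l)}+\sum_ip_{l,i}\,s_{l,i},\tag{5}$$

with predetermined coefficients. So the method has the form (2).

Let call $t$ be stage $i$ of step $l$, and let $j\le t-q$. Then call $j$ belongs to an earlier step. If $e$ is the coefficient of $s_j$ in $x^{(l)}$, then $a_{tj}=r_{l,i}e$ and $w_j=\Pi_le$, where $\Pi_l=r_l\cdots r_{k-1}$. If $\Pi_l\ne0$, take $\alpha_t=r_{l,i}/\Pi_l$. If $\Pi_l=0$, no such $j$ has $w_j>0$. ∎

## 3 Convergence behavior

### 3.1 One dimension is not enough

We begin with an elementary upper bound, which shows that a hard problem needs at least two dimensions.

**Proposition 3.1.** *If $n=1$, then (FW) with $\gamma^{(k)}=2/(k+2)$ satisfies $f(x^{(k)})-f^*\le2LD^2/(k+1)^2$ for all $k\ge1$.*

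*Proof.* If $f'$ has no zero in $\mathcal D$, every answer is the optimal endpoint. Since $\gamma^{(0)}=1$, so is every $x^{(k)}$ with $k\ge1$.

Otherwise, let $d_k$ be the distance from $x^{(k)}$ to the interval $X^*=\{x\in\mathcal D:f'(x)=0\}$. If $x^{(k)}$ and $x^{(k+1)}$ lie strictly on the same side of $X^*$, then $d_{k+1}\le(1-\gamma^{(k)})d_k$. In all other cases the step meets $X^*$, so $d_{k+1}\le\gamma^{(k)}D$. Induction gives $d_k\le2D/(k+1)$, and smoothness gives $f(x^{(k)})-f^*\le Ld_k^2/2$. ∎

### 3.2 No schedule beats FW

Let $c_0=1/(3\cdot2^{17})$. We have not tried to optimize this constant.

**Theorem 3.2.** *Consider a predetermined method with $N$ calls and window $q$. For every $n\ge2$ and $L,D>0$, there are a problem (1) in $\mathbb R^n$, a starting point and an execution such that*

$$f(\hat x)-f^*\ \ge\ c_0\min\Big\{1,\frac{n-1}{q^{1/3}}\Big\}\frac{LD^2}{N}.$$

*For $n=2$, the feasible set is a triangle that does not depend on the method.*

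The proof is in Appendix A.

**Corollary 3.3.**

1. *Every method (4) has worst-case error at least $c_0LD^2/(q^{4/3}k)$ in the plane.*
2. *If $n\ge q^{1/3}+1$, the best worst-case error among the methods (4) lies between $c_0LD^2/(qk)$ and $2LD^2/(qk+2)$.*
3. *Every predetermined method with $N$ calls has worst-case error at least $c_0LD^2N^{-4/3}$ in the plane, and at least $c_0LD^2/N$ if $n\ge N^{1/3}+1$.*

*Proof.* The lower bounds follow from Theorem 3.2, using Proposition 2.1 for the first two claims and $q=N$ for the third. For the upper bound, $q$ consecutive steps of (FW) form one step of (4). ∎

**The hard problem.** Methods (2) commute with rescaling $x$ and $f$, so it suffices to take $L=1$ and $D=2$. Let $h_\varepsilon$ be the Huber function

$$h_\varepsilon(u)=\begin{cases}u^2/2,&|u|\le\varepsilon,\\ \varepsilon|u|-\varepsilon^2/2,&|u|>\varepsilon.\end{cases}$$

In the plane we use

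$$f(u,b)=h_\varepsilon(u-\mu)+\varepsilon b,\qquad\mathcal D=\mathbf{co}\{(0,0),(1,1),(-1,1)\}.\tag{6}$$

The origin is always a correct LMO answer. Outside the strip $|u-\mu|<\varepsilon$, so is every point of the edge that pushes $u$ toward $\mu$, and such an answer has positive height $b$. The goal is to keep enough queries out of the strip that the output accumulates height.

To make this precise, let $m$ be a strictly lower triangular matrix. A *run* for $m$ is a triple $(\sigma,\mu,\varepsilon)$, with $\sigma_t\in[-1,1]$, $\mu\in\mathbb R$ and $\varepsilon>0$, such that

$$\operatorname{sign}(\sigma_t)\,\big(\mu-(m\sigma)_t\big)\ge\varepsilon\qquad\text{whenever }\sigma_t\ne0.\tag{7}$$

**Proposition 3.4.** *Let $(\sigma^i,\mu_i,\varepsilon_i)$, $i=1,\dots,p$, be runs for the matrix $a$, and suppose the $\sigma^i$ have disjoint supports. Then some problem in $\mathbb R^{p+1}$ with $L=1$ and $D=2$ has an execution from $x^{(0)}=0$ with*

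$$f(\hat x)-f^*\ \ge\ f(\hat x)-f(0)\ \ge\ \sum_{i=1}^p\varepsilon_i\Big(\sum_tw_t|\sigma^i_t|-|\mu_i|\Big).$$

*For $p=1$ the problem is (6).*

*Proof.* Put $\bar\varepsilon=\max_i\varepsilon_i$ and define

$$f(u,b)=\sum_ih_{\varepsilon_i}(u_i-\mu_i)+\bar\varepsilon b,\qquad\mathcal D=\mathbf{co}\big\{0,\ (\pm e_i,\varepsilon_i/\bar\varepsilon):i=1,\dots,p\big\}.$$

Then $f$ is convex and 1-smooth, and $\mathcal D$ has diameter 2.

Every gradient has the form $(g,\bar\varepsilon)$ with $|g_i|\le\varepsilon_i$. Its inner product with the vertex $(\pm e_i,\varepsilon_i/\bar\varepsilon)$ is $\varepsilon_i\pm g_i\ge0$. Hence the origin is always a minimizer, and this vertex is also one exactly when $\pm(\mu_i-u_i)\ge\varepsilon_i$.

Set $s_t=(\sigma^i_te_i,\ |\sigma^i_t|\varepsilon_i/\bar\varepsilon)$ if $t$ is in the support of $\sigma^i$, and $s_t=0$ if $t$ is in none of the supports. The $i$th coordinate of $z_t$ is then $(a\sigma^i)_t$, so by (7) every $s_t$ is a correct answer.

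Finally, $0\le h_\varepsilon(u)\le\varepsilon|u|$. This gives $f(\hat x)\ge\sum_i\varepsilon_i\sum_tw_t|\sigma_t^i|$ and $f(0)\le\sum_i\varepsilon_i|\mu_i|$. ∎

The basic way to build a run is to jump over the strip. Call $t_1<\dots<t_K$ a *$\rho$-chain* if $|m_{t_{i+1}t_i}|\ge\rho$ for all $i<K$. Nothing is assumed about the other entries.

**Lemma 3.5.** *Every $4\varepsilon$-chain supports a run with $\mu=\varepsilon$, in which $|\sigma_t|\in\{\frac12,1\}$ on the chain and $\sigma_t=0$ elsewhere.*

*Proof.* We keep $(m\sigma)_{t_i}$ outside the open interval $(0,2\varepsilon)$. This holds for $i=1$, where the value is 0. If it holds for $i$, then (7) is satisfied by one choice of sign for $\sigma_{t_i}$. With that sign, the magnitudes $\frac12$ and 1 give values of $(m\sigma)_{t_{i+1}}$ that differ by at least $2\varepsilon$. At least one of them lies outside the interval, and we choose it. The last magnitude is arbitrary. ∎

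### 3.3 A bound on every iterate

Theorem 3.2 concerns the output. For feasible methods whose stages do not discard the current iterate, we can bound all iterates at once, including the starting point.

**Proposition 3.6.** *Suppose that in (5) we have $r_l\ge0$, $p_{l,i}\ge0$ and $|r_{l,i}|\ge\tau$ for some $\tau\in(0,1]$. Then some planar problem has an execution with*

$$\min_{0\le l\le k}f(x^{(l)})-f^*\ \ge\ \frac{\tau LD^2}{300\,q^2k}.$$

*In particular, this holds with $q=\tau=1$ for (FW) with any predetermined step sizes in $[0,1]$.*

*Proof.* Put $\Gamma_l=1-r_l=\sum_ip_{l,i}$. Call step $l$ *long* if $\Gamma_l\ge1/(2k)$, and *short* otherwise. The product of $1-\Gamma_l$ over any set of short steps is at least $\frac12$.

In each long step, select a stage with $p_{l,i}\ge\Gamma_l/q$. For consecutive selected calls $t=(l,i)$ and $t'=(l',i')$,

$$|a_{t't}|=|r_{l',i'}|\;p_{l,i}\prod_{l<j<l'}(1-\Gamma_j)\ge\frac{\tau}{4qk}.$$

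So Lemma 3.5 applies with $\varepsilon=\tau/(16qk)$. (If there is no long step, take $\sigma=0$.)

Use problem (6) with $\mu=\varepsilon$, start from $x^{(0)}=(0,1)$, and answer $s_t=(\sigma_t,|\sigma_t|)$. The first coordinate of $z_t$ is still $(a\sigma)_t$, so these answers are correct.

Let $b_l$ be the height of $x^{(l)}$, so that $b_0=1$. A long step gives $b_{l+1}\ge(1-\Gamma_l)b_l+\Gamma_l/(2q)$, and a short step gives $b_{l+1}=(1-\Gamma_l)b_l$. By induction,

$$b_l\ge\frac1{2q}\prod_{j<l,\ j\text{ short}}(1-\Gamma_j)\ge\frac1{4q}.$$

Since $f^*\le f(0)=\varepsilon^2/2$, every iterate has error at least

$$\frac{\varepsilon}{4q}-\frac{\varepsilon^2}2\ge\frac{7\tau}{512\,q^2k}.$$

As $LD^2=4$ and $7/2048>1/300$, the claim follows. ∎

### 3.4 Linear multistep methods

Methods that reuse several past iterates need not have a small window. They still obey a planar bound of order $1/N$ if each answer has a prompt effect on the queries.

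**Proposition 3.7.** *Suppose that $w\ge0$ and $|a_{t+d,t}|\ge\kappa/N$ for all $t\le N-d$, where $d\ge1$, $\kappa>0$ and $N\ge2\kappa d$. Then the worst-case error in the plane is at least $\kappa LD^2/(128\,dN)$.*

*Proof.* If $\sum_tw_t<\frac12$, the worst-case error is infinite, by the first step of the proof of Theorem 3.2. Otherwise some residue class modulo $d$ has total weight at least $1/(2d)$. This class is a $4\varepsilon$-chain for $\varepsilon=\kappa/(4N)\le1/(8d)$. Lemma 3.5 and Proposition 3.4 give an error of at least $\varepsilon(\frac1{4d}-\varepsilon)\ge\kappa/(32dN)$, with $LD^2=4$. ∎

For example, take an explicit linear multistep method

$$z_t=\sum_{i\ge1}(\theta_iz_{t-i}+\beta_i\xi_{t-i}),\qquad\xi_t=\frac{c}{c+t}(s_t-z_t),$$

with $\sum_i\theta_i=1$ and $c\ge1$, started from $z_t=x^{(0)}$ and $\xi_t=0$ for $t\le0$. If $\beta_d$ is the first nonzero $\beta_i$, then $a_{t+d,t}=\beta_dc/(c+t)$. So whenever the output weights are nonnegative, the proposition applies with $\kappa=|\beta_d|/2$.

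## 4 The role of ties

The executions above choose among several correct answers. This freedom can be built into the feasible set, provided the method does not ask the same query twice by design.

**Proposition 4.1.** *Suppose that no two rows of $a$ are equal. Then the bound of Theorem 3.2 holds, with $c_0/2$ in place of $c_0$, on a polytope in $\mathbb R^{n+1}$ for which each of the $N$ linear subproblems has exactly one solution.*

The proof is in Appendix B. The extra coordinate has almost no effect on the objective, but it determines the answer to each query. Pokutta (2026b) removes ties from high-dimensional lower bounds by a different perturbation.

## 5 Discussion

The failure of RK methods to accelerate Frank-Wolfe is not caused by the schedule $c/(c+k)$, by the choice of tableau, or by high dimension. With a bounded number of stages, every predetermined scheme has worst-case error of order at least $1/k$ on a triangle.

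The results have three limits. First, the hard objective depends on the coefficients and on the horizon, so faster asymptotic rates on a fixed problem are not excluded. Second, the family (2) does not contain line search, or methods that send an average of gradients to the LMO. Third, we do not know whether the factor $q^{-1/3}$ is needed in the plane. With unlimited memory, the best planar worst-case error lies between the orders $N^{-4/3}$ and $N^{-1}$, and we leave this gap open.

## A The negative result for arbitrary coefficients

We first treat the case of equal output weights. Let $m$ be a strictly lower triangular matrix indexed by a finite ordered set $T$. Say that $m$ has *window $q$* if there are numbers $\alpha_t$ with $m_{tj}=\alpha_t$ whenever $j$ precedes $t$ by at least $q$ positions in $T$. The *value* of a run for $m$ is

$$V=\varepsilon\,(\|\sigma\|_1-|\mu|).$$

Every principal submatrix of $m$ also has window $q$. A run for such a submatrix, extended by zeros, is a run for $m$ with the same value.

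**Lemma A.1.** *Let $S\subseteq T$ be nonempty, and suppose that $\sum_{j\in S}m_{tj}\le|S|/2$ for all $t\in S$. Then $S$ supports a run of value $|S|^2/16$.*

*Proof.* Take $\sigma=1$ on $S$, $\mu=3|S|/4$ and $\varepsilon=|S|/4$. ∎

Call a set $G$ *$\rho$-quiet* if $|m_{tj}|<\rho$ for all $t,j\in G$.

**Lemma A.2.** *For every $\rho>0$, any set of $q$ indices contains a $\rho$-chain with $\lceil q^{2/3}\rceil$ elements or a $\rho$-quiet set with $\lceil q^{1/3}\rceil$ elements.*

*Proof.* This is the argument of Roy and Gallai. Label each index by the size of the longest $\rho$-chain in the set that ends there. Indices with the same label form a $\rho$-quiet set. If no label reaches $\lceil q^{2/3}\rceil$, then fewer than $q^{2/3}$ labels occur, and one of them occurs more than $q^{1/3}$ times. ∎

**Lemma A.3.** *If $m$ has window $q$ and $|T|=M\ge1$, there is a run with*

$$V\ge\frac{|\operatorname{supp}\sigma|}{256}\qquad\text{and}\qquad V\ge\frac{M}{3072\,q^{1/3}}.$$

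*Proof.* Call $t$ *responsive* if $\alpha_t\ge\frac14$. Let $T'$ be the larger of the set of responsive indices and its complement, and put $\tilde q=\min\{q,|T'|\}$.

Cut $T'$ into consecutive blocks of $\tilde q$ indices, discard the remainder, and keep the first, third, fifth, … blocks. If $R\ge1$ blocks are kept, then $|T'|<(2R+1)\tilde q\le3R\tilde q$, so $R\tilde q\ge M/6$. If $R\ge2$, then $\tilde q=q$. Hence

$$m_{tj}=\alpha_t\quad\text{whenever } j<t\text{ lie in different kept blocks.}\tag{8}$$

Put $K=\lceil\tilde q^{2/3}\rceil$ and $B=\lceil\tilde q^{1/3}\rceil$. Since $R\tilde q^{2/3}\ge M/(6q^{1/3})$, it is enough to find a run with

$$V\ge\frac{|\operatorname{supp}\sigma|}{256}\qquad\text{and}\qquad V\ge\frac{R\tilde q^{2/3}}{512}.\tag{9}$$

**Case 1: the indices of $T'$ are responsive.** Apply Lemma A.2 to each kept block with $\rho=\frac1{16}$.

*(a) At least $R/2$ blocks contain a chain of size $K$.* By (8), these chains join into a single $\frac1{16}$-chain of size $\Lambda\ge RK/2$. Lemma 3.5 with $\varepsilon=\frac1{64}$ gives

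$$V\ge\frac1{64}\Big(\frac\Lambda2-\frac1{64}\Big)\ge\frac{\Lambda}{256},$$

which implies (9).

*(b) Otherwise,* there are quiet sets $G_1,\dots,G_J$ of size $B$ in distinct blocks, listed in order, with $J\ge R/2$. Define

$$\sigma=\tfrac12\text{ on }G_1,\qquad\sigma=(-1)^{i+1}\text{ on }G_i\ (i\ge2),\qquad\mu=\frac{3B}{64},\qquad\varepsilon=\frac B{64}.$$

For $t\in G_1$ we have $(m\sigma)_t\le B/32=\mu-\varepsilon$.

For $i\ge2$, the sum of $\sigma$ over $G_1\cup\dots\cup G_{i-1}$ is $(-1)^iB/2$. The set $G_i$ itself contributes at most $B/16$ in absolute value to $(m\sigma)_t$ when $t\in G_i$. So by (8),

$$(-1)^i(m\sigma)_t\ge\frac{\alpha_tB}2-\frac B{16}\ge\frac B{16}=\mu+\varepsilon\qquad(t\in G_i).$$

This verifies (7) for both parities of $i$. The support has $JB$ elements, and

$$V=\frac B{64}\Big(\big(J-\tfrac12\big)B-\frac{3B}{64}\Big)\ge\frac{JB^2}{256},$$

which implies (9).

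**Case 2: $\alpha_t<\frac14$ on $T'$.**

*(a) $R\ge K$.* Let $S$ contain one index from each kept block. By (8), the row sums on $S$ are at most $R/4$. Lemma A.1 gives $V=R^2/16\ge RK/16$, with a support of size $R$.

*(b) $R<K$, and some kept block contains an $(R/4)$-chain of size $K$.* Apply Lemma 3.5 with $\varepsilon=R/16\le K/4$. It gives $V\ge\varepsilon(K/2-\varepsilon)\ge RK/64$, with a support of size $K$.

*(c) Otherwise,* by Lemma A.2, every kept block contains an $(R/4)$-quiet set of size $B$. Let $S$ be their union, so that $|S|=RB$. For $t\in S$, its own block contributes at most $RB/4$ to $\sum_{j\in S}m_{tj}$. By (8), the earlier blocks also contribute at most $RB/4$. Lemma A.1 gives $V=R^2B^2/16$.

Each of these three runs satisfies (9). ∎

**Proof of Theorem 3.2.** Take $L=1$ and $D=2$.

*Step 1: small total weight.* Suppose that $\sum_tw_t<\frac12$. Use the triangle in (6), the point $x^{(0)}=(0,1)$, and $f(u,b)=\lambda b$ with $\lambda>0$. The unique answer to every query is the origin, so

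$$f(\hat x)-f^*=\lambda\Big(1-\sum_tw_t\Big)\ge\lambda/2.$$

This is arbitrarily large. From now on, $\sum_tw_t\ge\frac12$.

*Step 2: equalizing the weights.* Sort the positive weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Choose $M$ to maximize $Mw_{(M)}^2$, and put $\omega=w_{(M)}$. Then $w_{(i)}\le\omega\sqrt{M/i}$ for all $i$. Summing gives $\frac12\le2\omega\sqrt{MN}$, that is,

$$\omega^2M\ge\frac1{16N}.\tag{10}$$

Let $T$ consist of the indices of the $M$ largest weights, in their original order, and set $m_{tj}=a_{tj}/w_j$ for $t,j\in T$. By (3), $m$ has window $q$.

Given a run $(\sigma,\mu,\varepsilon)$ for $m$ with value $V$, put $\tilde\sigma_t=\omega\sigma_t/w_t$ on $T$ and $\tilde\sigma_t=0$ elsewhere. Then $|\tilde\sigma_t|\le1$, and $(a\tilde\sigma)_t=\omega(m\sigma)_t$ on $T$. So $(\tilde\sigma,\omega\mu,\omega\varepsilon)$ is a run for $a$, and its term in Proposition 3.4 equals $\omega^2V$.

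*Step 3: one run per coordinate.* Apply Lemma A.3 repeatedly, each time to the indices of $T$ outside the supports already chosen. Stop after $n-1$ runs, or as soon as the supports cover more than $M/2$ indices.

If they cover more than $M/2$ indices, the values sum to at least $M/512$. Otherwise there are $n-1$ runs, each drawn from at least $M/2$ indices, and each has value at least $M/(6144\,q^{1/3})$. In both cases the values sum to at least

$$\frac M{6144}\min\Big\{1,\frac{n-1}{q^{1/3}}\Big\}.$$

Apply Proposition 3.4, padding with unused coordinates if there are fewer than $n-1$ runs. Together with (10), it gives

$$f(\hat x)-f^*\ge f(\hat x)-f(0)\ge\frac1{98304\,N}\min\Big\{1,\frac{n-1}{q^{1/3}}\Big\}.\tag{11}$$

Since $LD^2=4$ and $4\cdot98304=3\cdot2^{17}$, this is the claimed bound. ∎

## B Removing ties

**Lemma B.1.** *Suppose the rows of $a$ are distinct. Then there are numbers $\nu_t\in[-\frac12,\frac12]$ and $\delta_t$ such that, with $v=a\nu$,*

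$$v_t\nu_t+\delta_t<0\qquad\text{and}\qquad v_t\nu_t+\delta_t<v_t\nu_j+\delta_j\quad\text{for all } t\text{ and all }j\ne t.$$

*Proof.* We choose $\nu_1,\nu_2,\dots$ in order, so that

$$(v_t-v_j)(\nu_t-\nu_j)<0\qquad\text{for all }t\ne j.\tag{12}$$

For each pair of rows $t,t'$, consider the last column $i$ in which they differ. Then $i<\max\{t,t'\}$. The difference $v_t-v_{t'}$ depends only on $\nu_1,\dots,\nu_i$, and its coefficient on $\nu_i$ is nonzero. When choosing $\nu_i$, we exclude the one value that makes this difference vanish.

As a result, when we come to choose $\nu_t$, the number $v_t$ is already determined and differs from $v_1,\dots,v_{t-1}$. By induction, (12) for $j<t$ then confines $\nu_t$ to a nonempty open subinterval of $(-\frac12,\frac12)$. Only finitely many of its points are excluded, so a choice exists.

By (12), some continuous, strictly decreasing function maps each $v_t$ to $\nu_t$. Let $\Psi$ be an antiderivative of it, shifted so that $\Psi(v_t)<0$ for all $t$. Put $\delta_j=\Psi(v_j)-\nu_jv_j$. Then $y\mapsto\nu_jy+\delta_j$ is the tangent at $v_j$ to the strictly concave function $\Psi$. It equals $\Psi$ at $v_j$ and exceeds $\Psi$ elsewhere, which gives both inequalities. ∎

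**Proof of Proposition 4.1.** Step 1 of the proof of Theorem 3.2 involves no ties. So consider the problem and the execution $(z_t,s_t)$ that give (11). Let $e_b$ be the unit vector in the height direction. By the proof of Proposition 3.4, the gradient of $f$ does not depend on the height, and

$$\nabla f^Te_b=\bar\varepsilon,\qquad\nabla f(z_t)^Ts_t=0\le\nabla f(z_t)^Ts_j\quad\text{for all }t,j.$$

For $\eta\in(0,1)$, define a problem in $\mathbb R^{n}\times\mathbb R$ by

$$F(x,y)=f(x)+\frac\eta2y^2,\qquad S_t=\Big(s_t+\frac{\eta\delta_t}{\bar\varepsilon}e_b,\ \nu_t\Big),\qquad\mathcal D'=\mathbf{co}\{0,S_1,\dots,S_N\}.$$

The function $F$ is convex and 1-smooth. Start the method at the origin, and suppose that the first $t-1$ answers are $S_1,\dots,S_{t-1}$. The next query $Z_t$ then equals $(z_t,v_t)$ apart from its height, and so

$$\nabla F(Z_t)^TS_j=\nabla f(z_t)^Ts_j+\eta\,(v_t\nu_j+\delta_j).$$

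By Lemma B.1, this is negative for $j=t$ and strictly larger for every other $j$. Thus $S_t$ is the unique minimizer over $\mathcal D'$. By induction, this holds at every call.

Let $\hat X$ be the output. Its error is at least $F(\hat X)-F(0)$, which tends to $f(\hat x)-f(0)$ as $\eta\to0$. Also $\operatorname{diam}(\mathcal D')^2\le5+O(\eta)$. For small $\eta$, the error is therefore at least $\frac34$ of the bound (11), and the squared diameter is at most 6 instead of 4. Since $\frac34\cdot\frac46=\frac12$, rescaling gives the claim. ∎
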